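\documentclass[aps,amsmath,amssymb,12pt,tightenlines,nofootinbib]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\E{\mathbb{E}}
\def\X{\mathcal{X}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Statistical mechanics of unsupervised learning in a sparsely connected deep Boltzmann machine with binary synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How many unlabeled examples does each layer of a deep network need? We answer this question rigorously for a deep Boltzmann machine with random binary synapses, any fixed number of hidden layers, and extensively many neurons in every layer. The architecture is a known sparse random graph, the teacher is paramagnetic, the number of examples is proportional to the connectivity, and the width is sent to infinity before the connectivity. A variational formula with one scalar per hidden layer gives the posterior entropy of the synapses and, except at countably many data densities, the optimal error in every layer. With one hidden layer it reproduces Huang's saddle-point equations for the restricted Boltzmann machine. The entropy is positive at every depth, so there is no entropy crisis, but two hidden layers suffice for a discontinuous learning transition. For homogeneous networks we find the exact exponential rate at which the learning threshold of the top layer grows with the depth. In an explicit range of parameters, greedy layer-by-layer message passing needs a data density exponential in the depth, whereas message passing with top-down feedback succeeds at a density independent of the depth. Both algorithms take time linear in the width but exponential in the number of examples.
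\end{abstract}

\maketitle

\section{Introduction}

Deep generative networks were first trained by stacking restricted Boltzmann machines (RBMs), each learning from the representation produced by the one below~\cite{HOT}. Deep Boltzmann machines add feedback from the upper layers~\cite{SH}. A theory of this kind of learning should say how much data each layer needs, whether a layer is acquired gradually or suddenly, and how much is lost by training one layer at a time.

Huang and Toyoizumi~\cite{HT} and Huang~\cite{Huang} began such a theory with the basic unit, an RBM with one hidden neuron and binary synapses. Reference~\cite{Huang} derived a learning threshold by the replica method, reported an entropy crisis, inferred a discontinuous transition from it, and proposed deep architectures as the next step. Later work treated general priors and finitely many hidden neurons in a single layer~\cite{BGST,HWH,TTT,XKZ}. The Gaussian version of the one-neuron problem is rank-one matrix estimation, which is rigorously solved~\cite{Miolane}.

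Much less is known at greater depth. The deep Boltzmann machine has been solved on the Nishimori line~\cite{ACCM}, but there the couplings are given and not learned. Certain sparse deep generative models are provably learnable~\cite{ABGM,Mossel}, without exact learning curves. Replica predictions for deep networks of extensive width concern supervised learning~\cite{CKZ,BCNPS,Yoshino}. The closest of these is due to Yoshino~\cite{Yoshino}, who lets the width diverge before the connectivity. Cavaliere et al.~\cite{CNYOY} apply the same limit, also non-rigorously, to high-rank factorization. We adopt this limit from them.

Here we solve the unsupervised problem at every fixed depth, for a paramagnetic teacher on a known sparse random architecture. We obtain the posterior entropy and, outside a countable set of data densities, the optimal errors for the synapses and hidden states of each layer. To our knowledge this is the first exact learning curve for a deep Boltzmann machine. The solution shows that the entropy crisis of Ref.~\cite{Huang} does not occur, and that depth can create a true discontinuous transition. It also shows that top-down feedback can reduce the required data density from exponential in the depth to a constant.

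The proof uses no replica assumption. A second moment argument, in the spirit of Refs.~\cite{GT,KZ}, turns the machine into a block model whose labels are the activities of a neuron over the whole dataset. This model is not convex, and its label space grows exponentially with the number of examples. We show that its posterior is insensitive to small amounts of side information, and deduce concentration of the posterior marginals by a blowing-up argument of the kind used in information theory~\cite{AGK}. This step plays the role of the pinning and multi-overlap methods of Refs.~\cite{CKPZ,BP}. The free energy then solves a Hamilton--Jacobi equation, as in Refs.~\cite{CMX,DM}, and a correlation inequality selects the right solution.

Section~\ref{sec:model} defines the model and states its solution, for the optimal student and for message passing. Section~\ref{sec:phase} derives the phase transitions and the dependence on depth, and Sec.~\ref{sec:conc} concludes. The probabilistic proofs are in the appendices.

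\section{Deep Boltzmann machine learning and its exact solution}
\label{sec:model}

\subsection{A deep Boltzmann machine with binary synapses}

The neurons form a visible layer $V_0$ and hidden layers $V_1,\dots,V_L$, with $|V_\ell|/n\to w_\ell>0$. The set $E_\ell$ contains a Poisson number of synapses with mean $c_\ell nN$, where $c_\ell>0$. Each joins an independent uniform pair in $V_{\ell-1}\times V_\ell$. Thus $n$ sets the width and $N$ the connectivity. We call the resulting graph $G$. Each synapse carries an independent uniform sign $\xi_{uv}$, and the teacher is the distribution
\begin{equation}\label{teacher}
P(\sigma|G,\xi)\propto\exp\Bigl(\sum_{\ell=1}^L\frac{\beta_\ell}{\sqrt N}\sum_{uv\in E_\ell}\xi_{uv}\sigma_u\sigma_v\Bigr),\qquad\sigma_u=\pm1,
\end{equation}
with feature strengths $\beta_\ell>0$. The bottom-up and top-down gains of $E_\ell$ are
\begin{equation}
a_\ell=\beta_\ell^2c_\ell/w_\ell,\qquad b_\ell=\beta_\ell^2c_\ell/w_{\ell-1}.
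\end{equation}
Any positive $a_\ell,b_\ell,\beta_\ell$ can occur. Terms with index $L+1$ are always zero. We assume throughout that the teacher is paramagnetic:
\begin{quote}
(P) The symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{a_\ell b_\ell}$, $1\le\ell\le L$, has largest eigenvalue less than one.
\end{quote}

The teacher generates $M=\lfloor\alpha N\rfloor$ independent examples $\sigma^1,\dots,\sigma^M$, where $\alpha>0$ is the data density. Let $X_u=(\sigma_u^1,\dots,\sigma_u^M)\in\X=\{\pm1\}^M$. A student knows the parameters and sees the data $D=(G,(X_u)_{u\in V_0})$. It returns estimates $\hat\xi_{uv}\in[-1,1]$ and $\hat X_u\in[-1,1]^M$. The numbers of unknown synapses and of visible bits are both of order $nN$.

Reversing a hidden neuron together with its synapses does not change the law of the data. We therefore measure errors in a \emph{gauge} $\epsilon$, a choice of signs $\epsilon_u$ equal to one on $V_0$:
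\begin{equation}
\mathcal E^{\rm syn}_\ell=\frac1{|E_\ell|}\sum_{uv\in E_\ell}(\hat\xi_{uv}-\epsilon_u\epsilon_v\xi_{uv})^2,\qquad
\mathcal E^{\rm neu}_\ell=\frac1{M|V_\ell|}\sum_{u\in V_\ell}|\hat X_u-\epsilon_uX_u|^2 .
\end{equation}
A student that returns zero has both errors equal to one.

\subsection{Entropy and optimal errors}

For a standard Gaussian $Z$ and $y\ge0$, define
\begin{equation}
\Psi(y)=\E\ln\cosh(y+\sqrt yZ)-\frac y2,\qquad\psi(y)=2\Psi'(y)=\E\tanh^2(y+\sqrt yZ).
\end{equation}
A uniform sign observed through a Gaussian channel with signal-to-noise ratio $y$ has minimal mean-square error $1-\psi(y)$ and conditional entropy $\mathsf h(y)=\ln2-y/2+\Psi(y)>0$. The function $\psi$ increases from $0$ to $1$, has $\psi'(0)=1$, and is strictly concave~\cite{DAM}. Comparison with the best linear estimator gives $\psi(y)\ge y/(1+y)$. The conjugate $\Psi^*(q)=\sup_{y\ge0}[qy/2-\Psi(y)]$ is continuous and strictly increasing on $[0,1]$.

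For $q=(q_1,\dots,q_L)\in[0,1]^L$, put $q_0=1$ and
\begin{equation}
\gamma_\ell=\alpha\beta_\ell^2q_{\ell-1}q_\ell,\qquad m_\ell=\psi(\gamma_\ell).
\end{equation}
For $0\le\eta\le1$ the potential is
\begin{equation}\label{potential}
\Phi_\eta(q)=\mathcal H_\eta(q)-\alpha\sum_{\ell=1}^Lw_\ell\Psi^*(q_\ell),\qquad
\mathcal H_\eta(q)=\sum_{\ell=1}^Lc_\ell\Bigl[(1-\eta)\Psi(\gamma_\ell)+\frac{\eta\gamma_\ell}2\Bigr].
\end{equation}
The parameter $\eta$ stands for a fraction of revealed synapses, so the student has $\eta=0$.

\begin{theorem}\label{thm:main}
Assume {\rm(P)}.

{\rm(a)} For every $\alpha>0$, the Shannon entropy of the synapses given the data satisfies
\begin{equation}\label{entropy}
\lim_{N\to\infty}\limsup_{n\to\infty}\Bigl|\frac{H(\xi|D)}{nN}-s\Bigr|=0,\qquad s=\ln2\sum_\ell c_\ell+\max\Phi_0-\max\Phi_1 .
\end{equation}

{\rm(b)} Suppose that $\Phi_0$ has a unique maximizer $q$, which holds for all but countably many $\alpha$. Let $\delta>0$ and let $N$ be large enough. For every student, with probability tending to one as $n\to\infty$,
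\[
\mathcal E^{\rm syn}_\ell\ge1-m_\ell-\delta,\qquad\mathcal E^{\rm neu}_\ell\ge1-q_\ell-\delta
\]
for all $\ell$ and in every gauge. There is a student for which, with probability tending to one, some gauge gives $\mathcal E^{\rm syn}_\ell\le1-m_\ell+\delta$ and $\mathcal E^{\rm neu}_\ell\le1-q_\ell+\delta$ for all $\ell$.
\end{theorem}

Thus $q_\ell$ and $m_\ell$ are the optimal overlaps for the hidden states and the synapses. They solve the saddle-point equations
\begin{equation}\label{saddle}
m_\ell=\psi(\alpha\beta_\ell^2q_{\ell-1}q_\ell),\qquad q_\ell=\psi(a_\ell m_\ell q_{\ell-1}+b_{\ell+1}m_{\ell+1}q_{\ell+1}).
\end{equation}
More precisely, fix $q_{\ell\pm1}$ and let $q_\ell=p$ vary. The derivative of $\Phi_0$ has the sign of $g(p)-p$, where
\[
g(p)=\psi\bigl(a_\ell q_{\ell-1}\psi(\alpha\beta_\ell^2q_{\ell-1}p)+b_{\ell+1}q_{\ell+1}\psi(\alpha\beta_{\ell+1}^2q_{\ell+1}p)\bigr).
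\]
This function vanishes at zero and is either strictly concave or identically zero. The maximizing $p$ is therefore unique and is the largest root of $g(p)=p$. Call it $T_\ell(q)$. The map $T$ is continuous and nondecreasing, every maximizer of $\Phi_0$ is a fixed point of $T$, and
\begin{equation}\label{onset}
T_\ell(q)>0\iff\alpha\bigl(a_\ell\beta_\ell^2q_{\ell-1}^2+b_{\ell+1}\beta_{\ell+1}^2q_{\ell+1}^2\bigr)>1 .
\end{equation}

\subsection{Learning by message passing}

Messages are probability distributions on $\X$. A visible neuron always sends the point mass at $X_u$. Hidden neurons start from the uniform distribution and update in parallel:
\begin{equation}\label{bp}
\mu^{k+1}_{u\to v}(x)\propto\prod_{u'\in\partial u\setminus v}\sum_y\mu^k_{u'\to u}(y)\cosh\frac{\beta\,x\cdot y}{\sqrt N}.
\end{equation}
Here $\partial u$ is the set of neighbors of $u$, and $\beta$ is the strength of the synapse concerned. The belief $\mu_u^{k+1}$ is the same product over all of $\partial u$. After $k$ rounds, each neuron chooses an orientation by drawing a reference $x'_u$ from its belief. With $\sgn0=1$, the estimates are
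\begin{subequations}\label{readout}
\begin{align}
\hat X_u&=\sum_x\mu_u^k(x)\sgn(x\cdot x'_u)\,x,\\
\hat\xi_{uv}&=\frac{\sum_{x,y}\mu^k_{u\to v}(x)\mu^k_{v\to u}(y)\sgn(x\cdot x'_u)\sgn(y\cdot x'_v)\sinh(\beta\,x\cdot y/\sqrt N)}{\sum_{x,y}\mu^k_{u\to v}(x)\mu^k_{v\to u}(y)\cosh(\beta\,x\cdot y/\sqrt N)} .
\end{align}
\end{subequations}
A round costs $ne^{O(M)}$ operations. In the \emph{greedy} version, the products run only over neighbors in the layer below. Each neuron then solves a simple RBM problem exactly, with the output of the lower layer as its data. This is layer-by-layer pretraining in Bayesian form.

\begin{theorem}\label{thm:mp}
Assume {\rm(P)}, fix $k\ge1$ and $\delta>0$, and let $q=T^k(0)$. If $N$ is large enough, then with probability tending to one as $n\to\infty$, the estimates \eqref{readout} have, in some gauge, errors within $\delta$ of $1-m_\ell$ and $1-q_\ell$ for all $\ell$. In a layer with $q_\ell=0$, both errors are within $\delta$ of one in every gauge. The same holds for the greedy version, with the terms $b_{\ell+1}$ removed from $T$.
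\end{theorem}

We write $q^{\rm MP}=\lim_kT^k(0)$ for the smallest fixed point of $T$, and $q^{\rm gr}\le q^{\rm MP}$ for its greedy counterpart. Theorems~\ref{thm:main} and~\ref{thm:mp} are proved in Appendices~\ref{app:plant}--\ref{app:end}.

\section{Phase transitions and the cost of depth}
\label{sec:phase}

\subsection{Continuous and discontinuous transitions}

\begin{theorem}\label{thm:phase}
Assume {\rm(P)}.

{\rm(a)} The maximizers of $\Phi_0$ are nondecreasing in $\alpha$, and unique for all but countably many $\alpha$. If $q_\ell=0$ at a maximizer, then $q_k=0$ for all $k>\ell$.

{\rm(b)} The entropy is positive: $s\ge\sum_\ell c_\ell\,\mathsf h(\alpha\beta_\ell^2)$.

{\rm(c)} The maximizer equals $q^{\rm MP}$ for all sufficiently large $\alpha$. If $L=1$, it equals $q^{\rm MP}$ for all $\alpha$, is continuous, and is positive exactly when $\alpha a_1\beta_1^2>1$.

{\rm(d)} Let $L=2$, $\beta_1=\beta_2=b_1=1$ and $0.9\le a_2b_2<1$. If $a_1$ is small enough, both $(q_1,q_2)$ and $(m_1,m_2)$ jump at some $\alpha$.
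\end{theorem}

\begin{proof}
(a) The first claim is Topkis's argument~\cite{Topkis}. Let $\varphi,\varphi'$ denote $\Phi_0/\alpha$ at $\alpha<\alpha'$, with maximizers $q,q'$. Both functions are supermodular, and $\varphi'-\varphi$ is a sum of strictly increasing functions of the products $q_{\ell-1}q_\ell$. Hence
\[
0\le\varphi(q)-\varphi(q\wedge q')\le\varphi'(q)-\varphi'(q\wedge q')\le\varphi'(q\vee q')-\varphi'(q')\le0 .
\]
So $q$ and $q\wedge q'$ have the same products and the same value of $\varphi$. Since $\Psi^*$ is strictly increasing, they coincide, and $q\le q'$. A monotone multivalued map has several values at only countably many points.

For the last claim, $\psi(y)\le y$ gives
\begin{equation}\label{linear}
q_k\le a_kq_{k-1}+b_{k+1}q_{k+1}.
\end{equation}
The matrix on the right is conjugate by a diagonal matrix to the one in (P), so its restriction to any set of layers has spectral radius below one. Iterating \eqref{linear} on the layers above $\ell$ gives the claim.

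(b) The difference $\Phi_1-\Phi_0=\sum_\ell c_\ell[\ln2-\mathsf h(\gamma_\ell)]$ is largest at $q=(1,\dots,1)$.

(c) For $L=1$ the map $T$ is constant, and \eqref{onset} gives the threshold. For general $L$, the coordinates of $q^{\rm gr}$, and hence of all fixed points, stay bounded away from zero as $\alpha\to\infty$. The elasticity $y\psi'(y)/\psi(y)$ is less than one for $y>0$. It tends to zero at infinity, because $y\psi'(y)/2\le\psi(y)-\psi(y/2)$. Given a fixed point $q$, let $R=\max_\ell q_\ell/q^{\rm MP}_\ell\ge1$. The first equation in \eqref{saddle} gives $m_\ell/m^{\rm MP}_\ell\le R^{o(1)}$. The second then gives $R\le R^{(1+o(1))\kappa}$ with a fixed $\kappa<1$. Thus $R=1$ for large $\alpha$.

(d) Suppose that the maximizer is unique for every $\alpha$, and therefore continuous. By \eqref{onset}, at the last density with $q_2=0$ we have $\alpha a_2q_1^2=1$ and $q_1\le a_1m_1$. Hence $\alpha a_2(a_1m_1)^2\ge1$ at all larger densities. Since $m_2\to1$ as $\alpha\to\infty$, we may choose one with $m_2=0.9$. By \eqref{linear}, $q_1$ and $q_2$ are $O(a_1)$. As $a_1\to0$, Eq.~\eqref{saddle} then gives $q_2\sim a_2m_2q_1$ and $q_1\sim a_1m_1/(1-a_2b_2m_2^2)$. Consequently
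\[
\gamma_2=\alpha q_1q_2\ge\frac{0.9-o(1)}{(1-0.9^3)^2}>12 .
\]
But $0.9=\psi(\gamma_2)\ge\gamma_2/(1+\gamma_2)$ forces $\gamma_2\le9$. So uniqueness fails at some $\alpha$. The left and right limits there are distinct ordered maximizers. Their products $q_{\ell-1}q_\ell$ cannot all agree, so $m$ jumps too.
\end{proof}

For $L=1$ and $c_1=w_1=1$, a hidden neuron has on average $N$ synapses, and \eqref{saddle} becomes $m_1=\psi(\alpha\beta^2\psi(\beta^2m_1))$, with threshold $\alpha=\beta^{-4}$. These are the saddle-point equations of Ref.~\cite{Huang} under the Nishimori condition. The entropy expression of that paper simplifies to $\ln2+\max\Phi_0-\alpha\beta^2/2$, whereas \eqref{entropy} gives
\begin{equation}
s=\ln2+\max\Phi_0-\alpha\Psi(\beta^2).
\end{equation}
The discrepancy arises because $(1-\beta\partial_\beta)\ln Z$ is the Shannon entropy when the logarithm of the weight is linear in $\beta$, which is not the case for a product of hyperbolic cosines. This accounts for the reported entropy crisis.

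\subsection{How much data does the top layer need?}

Consider a homogeneous network, with $\beta_\ell=\beta$, $a_\ell=a$ and $b_\ell=b$ for $1\le\ell\le L$. Its widths are proportional to $(b/a)^\ell$, and (P) holds at every depth if $4ab<1$. Let $\alpha_L^{\rm opt}$, $\alpha_L^{\rm MP}$ and $\alpha_L^{\rm gr}$ be the infima of the densities at which $q_L>0$ for a maximizer of $\Phi_0$, for $q^{\rm MP}$, and for $q^{\rm gr}$. By Theorems~\ref{thm:main} and~\ref{thm:mp}, these are the thresholds for learning the top layer.

\begin{theorem}\label{thm:depth}
Let $4ab<1$ and $z=2a/(1+\sqrt{1-4ab})$. For every $y\in(0,1]$ with $y<z$ there is a constant $C$ such that, for all $L$,
\begin{equation}
\frac{z^{2-2L}}{a\beta^2}\le\alpha_L^{\rm opt}\le\alpha_L^{\rm MP}\le Cy^{-2L},\qquad\alpha_L^{\rm gr}\ge\frac{a^{2-2L}}{a\beta^2}.
\end{equation}
If $a>b$ and $a+b>1$, then $z>1$, and $\alpha_L^{\rm opt}$ and $\alpha_L^{\rm MP}$ are bounded in $L$. Otherwise $z\le1$, and both are $z^{-2L}e^{o(L)}$.
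\end{theorem}

\begin{proof}
The number $z$ is the smaller of the two roots $z<z_+$ of $z=a+bz^2$, which gives the criterion for $z>1$. The sequence $z^\ell$ satisfies \eqref{linear} with the inequality reversed. Iterating \eqref{linear} for the difference gives $q_\ell\le z^\ell$ at any fixed point of $T$. In the greedy case $q_\ell\le a^\ell$. Both lower bounds now follow from \eqref{onset} at $\ell=L$.

For the upper bound let $q=q^{\rm MP}$. Consider the linear problem $g_k=ag_{k-1}+bg_{k+1}$ on $1\le k\le i$, with $g_0=1$ and $g_{i+1}=0$. Its iteration from zero converges to the solution
\[
g_k=z^k\,\frac{1-\omega^{i+1-k}}{1-\omega^{i+1}},\qquad\omega=z/z_+,
\]
and $g_i\ge(1-\omega)z^i$. For fixed $y_\pm\ge0$, the value of $T_\ell$ at neighboring overlaps $cy_-,cy_+$ is $c\,(ay_-+by_++o(1))$ as $c\to0$ and $\alpha c^2\to\infty$. Indeed, when $p$ is a positive multiple of $c$, each inner $\psi$ with a nonzero coefficient tends to one, and the outer $\psi$ becomes linear. Since $q=T(q)$ and $T$ is monotone, we can compare $q$ with any fixed number of linear iterations. For each $J$ there are therefore $c_0\in(0,1]$ and $C_0$ such that
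\[
c\le c_0,\quad\alpha c^2\ge C_0,\quad q_j\ge c\quad\Longrightarrow\quad q_{j+i}\ge\tfrac12(1-\omega)z^ic
\]
for $1\le i\le\min(J,L-j)$. Choose $J$ with $\frac12(1-\omega)z^J\ge y^J$. If $\alpha c_0^2y^{2L}\ge C_0$, induction gives $q_j\ge c_0y^j$ at all multiples $j\le L$ of $J$, and then $q_L>0$.
\end{proof}

For example, $a=0.9$ and $b=0.2$ give $z\approx1.18$. Greedy pretraining then needs $\alpha$ of order at least $0.9^{-2L}$, while message passing with feedback learns every layer at a density independent of $L$. The condition $z>1$ generalizes the Kesten--Stigum condition $a>1$ for a tree~\cite{KS}, by including the information that reaches a neuron through the layers above it.

\section{Conclusion}
\label{sec:conc}

In the limit studied here, a deep Boltzmann machine behaves as a chain of coupled simple RBMs. Each hidden neuron learns from the noisy representations in the adjacent layers, and the potential \eqref{potential} selects the optimal solution of the coupled equations. A single layer is learned continuously. The coupling can make learning discontinuous, and it can remove the exponential cost of depth.

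We have not treated fully connected layers, an unknown architecture, or a glassy teacher. It also remains to prove that Eq.~\eqref{bp} can be replaced by an update whose cost is polynomial in the number of examples. The approximate message passing equations of Ref.~\cite{Huang} are the natural candidate.

\appendix

\section{Reduction to a planted model}
\label{app:plant}

Constants $C_N$ may depend on $N$ but not on $n$. We write $\Lambda(x)=x\ln x$ and $\theta=\tanh(\beta/\sqrt N)$, omitting the layer index when it is clear. Define kernels on $\X$ by
\begin{equation}
K^\pm(x,y)=\prod_{j=1}^M(1\pm\theta x^jy^j),\qquad K^\circ=\frac{K^++K^-}2\propto\cosh\frac{\beta\,x\cdot y}{\sqrt N},
\end{equation}
and extend them bilinearly to measures. If one argument is uniform, each kernel has mean one and second moment at most $e^{\alpha\beta^2}$. With $x^A=\prod_{j\in A}x^j$ we have $K^+=\sum_A\theta^{|A|}x^Ay^A$, and $K^\circ$ is the same sum over sets of even size.

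Let $P$ be the law of $(G,\xi,X)$, and put $\lambda_{uv}=c_\ell nN/(|V_{\ell-1}||V_\ell|)$ for $u\in V_{\ell-1}$, $v\in V_\ell$. Under the \emph{planted law} $P^*$, the $X_u$ are independent and uniform. Given them, the numbers of synapses $uv$ of sign $\pm$ are independent Poisson variables with means $\lambda_{uv}K^\pm(X_u,X_v)/2$.

\begin{lemma}\label{lem:kl}
Under {\rm(P)}, ${\rm KL}(P\|P^*)\le C_N$. In particular, at fixed $N$, $P^*(A_n)\to0$ implies $P(A_n)\to0$.
\end{lemma}

\begin{proof}
Let $Z_G$ be the uniform average over $\sigma$ of $\prod_{uv}(1+\theta\xi_{uv}\sigma_u\sigma_v)$, so that $\E Z_G=1$. Brackets denote averages over independent samples of \eqref{teacher}. Let $R_\ell$ be the overlap of two samples in layer $\ell$, and $\Sigma=\sum_{\ell=0}^L|V_\ell|R_\ell^2$. Averaging the product of their weights over $(G,\xi)$ gives
\[
\exp\Bigl(nN\sum_\ell c_\ell\theta_\ell^2R_{\ell-1}R_\ell\Bigr)\le e^{\lambda\Sigma/2}
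\]
for some $\lambda<1$ and large $n$, by (P). For uniform configurations and $0<\lambda'<1$, the mean of $e^{\lambda'\Sigma/2}$ is at most $(1-\lambda')^{-(L+1)/2}$. Hence $\E[Z_G^2\langle e^{c\Sigma}\rangle]\le C$ for some $c>0$.

Put $d=-\E\ln Z_G\ge0$. Jensen's inequality gives $\E\langle\Sigma\rangle\le C(1+d)$. Adding a synapse changes $\ln Z_G$ by $\ln(1\pm\theta\langle\sigma_u\sigma_v\rangle)$. The Poisson Poincar\'e inequality~\cite{LP} bounds a variance by the integrated mean square effect of adding one point, so
\[
\Var\ln Z_G\le C_N\sum_{u,v}\lambda_{uv}\E\langle\sigma_u\sigma_v\rangle^2\le C_N\E\langle\Sigma\rangle\le C_N(1+d).
\]
By the Paley--Zygmund inequality, $P(Z_G\ge1/2)$ is bounded below. Chebyshev's inequality then gives $d\le\ln2+C_N\sqrt{1+d}$, so $d$ and $\E\langle\Sigma\rangle$ are bounded. Finally,
\[
\ln\frac{dP}{dP^*}=-M\ln Z_G+\sum_{u,v}\lambda_{uv}\bigl(K^\circ(X_u,X_v)-1\bigr),
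\]
and the expansion of $K^\circ$ gives $\E K^\circ(X_u,X_v)-1\le2^M\E\langle\sigma_u\sigma_v\rangle^2$. This proves the bound. The last claim follows from $P(A)\ln(1/P^*(A))\le{\rm KL}(P\|P^*)+\ln2$.
\end{proof}

From now on we work under $P^*$, enriched by three parameters. All Poisson means are multiplied by $t\ge0$. Each sign is revealed with probability $\eta$, so a synapse has a mark $\tau\in\{+,-,\circ\}$ and intensity $t\lambda_{uv}p_\tau K^\tau(X_u,X_v)$, where $p_\pm=\eta/2$ and $p_\circ=1-\eta$. For each hidden $u\in V_\ell$ we also observe $Y_u=\sqrt{r_\ell}X_u+Z_u$, with standard Gaussian noise.

Let $O$ consist of the visible states, the marked graph and $Y$. Let $\mu_u$ be the law of $X_u$ given $O$, let $\hat\mu_u$ be its mean, and put $\kappa^\tau_{uv}=\E[K^\tau(X_u,X_v)|O]$. The free energy $f_n(t,r)$ is $1/(nN)$ times the relative entropy of the law of $O$ with respect to the reference law in which all kernels equal one and $Y$ is pure noise.

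We use two standard identities, both valid in the presence of side information~\cite{GSV,GSV2}. The information about $X$ in $\sqrt rX+Z$ has $r$-derivative equal to half the minimal mean-square error. The information in a Poisson count of mean $tg(X)$ has $t$-derivative $\E[\Lambda(g)-\Lambda(\hat g)]$, where $\hat g$ is the posterior mean of $g(X)$. They give
\begin{equation}\label{deriv}
\partial_tf_n=\frac1{nN}\sum_{u,v,\tau}\lambda_{uv}p_\tau\E\Lambda(\kappa^\tau_{uv}),\qquad\partial_{r_\ell}f_n=\frac1{2nN}\sum_{u\in V_\ell}\E|\hat\mu_u|^2 .
\end{equation}
One more differentiation gives~\cite{PP}
\[
\partial_{r_k}\partial_{r_\ell}f_n=\frac1{2nN}\sum_{u\in V_k,\,v\in V_\ell}\sum_{i,j}\E\,{\rm Cov}(X_u^i,X_v^j|O)^2 .
\]
This matrix has nonnegative entries, and it is positive semidefinite by the Schur product theorem. Thus $f_n$ is convex and supermodular in $r$. It is convex in $t$ by Jensen's inequality, and Lipschitz uniformly in $n$ and $N$.

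\begin{lemma}\label{lem:blow}
Fix $N$, and let $P^*(A_n)$ be bounded away from zero. With probability tending to one, the sample can be turned into a sample in $A_n$ by changing $(X_u,Y_u)$ at $n^{2/3}$ neurons at most, and inserting or deleting $O(n^{2/3}\ln n)$ synapses.
\end{lemma}

\begin{proof}
Generate the synapses by thinning a Poisson process of candidates with intensity $t\lambda_{uv}\max K^+$. The sample is then a function of independent \emph{blocks}, one per neuron. The block of $u$ contains $X_u$, $Z_u$, and the candidates with upper endpoint $u$, together with their signs, marks and thinning variables. With probability tending to one, no neuron meets more than $\ln n$ candidates, and we intersect $A_n$ with this event. By the bounded difference inequality, the Hamming distance to $A_n$, counted in blocks, is at most $n^{2/3}$ with probability tending to one. Only synapses meeting a changed neuron are affected.
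\end{proof}

\section{One synapse and one neuron}
\label{app:local}

A \emph{population} is the law of a random probability measure $\mu$ on $\X$ that is invariant under permutations and sign changes of the $M$ coordinates. In particular $\E\mu$ is uniform. Write $\hat\mu$ and $C_\mu$ for the mean and covariance of $\mu$.

A sequence of populations indexed by $N$ is \emph{pure with overlap $q$} if $R=x\cdot x'/M\to q$ in probability, where $x,x'$ are independent samples of $\mu$. We have
\begin{equation}\label{varR}
\mu^{\otimes2}(R)=\frac{|\hat\mu|^2}M,\qquad\Var_{\mu^{\otimes2}}R=\frac{\tr C_\mu^2+2\hat\mu\cdot C_\mu\hat\mu}{M^2}\le\frac{3(\tr C_\mu^2)^{1/2}}M .
\end{equation}
Purity therefore implies $|\hat\mu|^2/M\to q$, $\|C_\mu\|/M\to0$ and $x\cdot\hat\mu/M\to q$ in probability.

The \emph{aligned measure} $\mu^{x'}$ is the law of $\sgn(x\cdot x')\,x$ for $x\sim\mu$. A sequence of populations is \emph{pure up to sign} with overlap $q$ if the laws of $\mu^{x'}$, with $x'\sim\mu$, are pure with overlap $q$. Alignment does not change $K^\circ(\mu,\nu)$.

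\begin{lemma}\label{lem:syn}
Draw $\mu,\nu$ independently from pure populations with overlaps $p,q$, and put $\gamma=\alpha\beta^2pq$. Then $h=\theta\hat\mu\cdot\hat\nu$ converges in law to $\sqrt\gamma Z$, and $K^\pm(\mu,\nu)-e^{\pm h-\gamma/2}\to0$ in probability. Moreover,
\[
\E\Lambda(K^\circ(\mu,\nu))\to\Psi(\gamma),\qquad\E\Lambda(K^\pm(\mu,\nu))\to\gamma/2 .
\]
\end{lemma}

\begin{proof}
Apply to $\nu$ an independent uniform permutation $\pi$ and sign change. For vectors $g,g'$ with bounded entries, $M^{-1}\sum_jg_jg'_{\pi(j)}$ differs from the product of their averages by $O(M^{-1/2})$ in $L^2$. The central limit theorem in the signs then shows that, for any vector $v$ with bounded entries, $\theta v\cdot\hat\nu$ is asymptotically centered normal with variance $\alpha\beta^2q|v|^2/M$. This gives the limit of $h$.

Let $\tilde K=\prod_j(1\pm\theta\hat\mu^j\hat\nu^j)$, so that $\tilde K-e^{\pm h-\gamma/2}\to0$ in probability. Expand $\E(K^\pm(\mu,\nu)-\tilde K)^2$ and average over the signs. Each of the three moments becomes
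\[
\E\prod_j\bigl(1+\theta^2x^jx'^jy^{\pi(j)}y'^{\pi(j)}\bigr),
\]
where $x,x'$ are independent samples or the mean of $\mu$, and likewise $y,y'$ for $\nu$. By purity and bounded convergence all three tend to $e^\gamma$, so the mean square difference vanishes. The last claims follow by uniform integrability, since the kernels have bounded second moments.
\end{proof}

A \emph{one-neuron experiment} is specified by $r\ge0$ and finitely many input types $i$, each with a population $\pi_i$, a kernel $K_i$ of the above form and a rate $d_i$. Draw $X$ uniformly from $\X$. Observe $Y=\sqrt rX+Z$ and, for each $i$, a Poisson process of measures $\nu$ with intensity $d_iNK_i(X,\nu)\pi_i(d\nu)$. The total intensity does not depend on $X$, so the posterior is
\[
\mu(x)=\frac1{\mathcal Z}\,e^{\sqrt rY\cdot x}\prod_{i,\nu}K_i(x,\nu).
\]
Its law is a population, called the \emph{output}.

For any population put $Q=\E|\hat\mu|^2/M$. Let $M\Delta_\rho$ be the mean decrease of the minimal mean-square error when a sample of $\mu$ is observed through a Gaussian channel with signal-to-noise ratio $\rho$.

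\begin{lemma}\label{lem:neu}
For $1/M\le\rho\le1$, the output of a one-neuron experiment satisfies
\[
\E|R-Q|\le C\Bigl(\Delta_\rho^{1/4}+\frac1{\rho\sqrt N}\Bigr).
\]
The constant depends only on $\alpha$ and on upper bounds for $r$, $\sum_id_i$ and the strengths $\beta$.
\end{lemma}

\begin{proof}
The best linear estimator decreases the error by $\tr[\rho C_\mu^2(1+\rho C_\mu)^{-1}]\ge\tr C_\mu^2/(2M)$. By \eqref{varR}, $\E\bigl|R-|\hat\mu|^2/M\bigr|\le C\Delta_\rho^{1/4}$.

Let $I(\mu)$ be the mutual information of the additional channel $Y'$ under the prior $\mu$. The Gaussian information identity shows that
\[
1-\frac{|\hat\mu|^2}M-\frac{2I(\mu)}{\rho M}
\]
is nonnegative and has mean at most $\Delta_\rho\le1$. It remains to prove $\Var I(\mu)\le CN$. We have $I(\mu)=\rho M-\E[\ln\mathcal Z'-\ln\mathcal Z\,|\,\mu]$, where $\mathcal Z'$ includes the factor $e^{\sqrt\rho Y'\cdot x}$ and has the law of $\mathcal Z$ at $r+\rho$. By sign invariance, the law of $\mathcal Z$ given $X$ does not depend on $X$. The Gaussian and Poisson Poincar\'e inequalities, applied given $X$, yield
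\[
\Var\ln\mathcal Z\le rM+\sum_id_iN\,\E\bigl[K_i(X,\nu)\ln^2K_i(\mu,\nu)\bigr],
\]
with $\nu\sim\pi_i$ independent of the experiment. Averaging $X$ over its posterior turns the bracket into $\kappa\ln^2\kappa\le1+\kappa^2$, where $\kappa=K_i(\mu,\nu)$. This has bounded mean.
\end{proof}

The next lemma computes the error on a synapse whose endpoints have cavity posteriors $\mu$ and $\nu$.

\begin{lemma}\label{lem:read}
Draw $\mu,\nu$ independently from populations that are pure up to sign with overlaps $p,q$, and tilt their law by $K^\circ(\mu,\nu)$. Given observations that determine $\mu,\nu$, let $(x,y,\xi)$ have law proportional to $\mu(x)\nu(y)K^\xi(x,y)$. Draw references $(x',y')$, conditionally independent of $(x,y,\xi)$, from a density with respect to $\mu\otimes\nu$ whose norm in $L^2(\mu\otimes\nu)$ is tight. Then $\tilde\xi=\sgn(x\cdot x')\sgn(y\cdot y')\xi$ has conditional mean
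\[
\hat\xi=\frac{(K^+-K^-)(\mu^{x'},\nu^{y'})}{2K^\circ(\mu,\nu)} .
\]
With $\gamma=\alpha\beta^2pq$, the error $\E(\hat\xi-\tilde\xi)^2$ tends to $1-\psi(\gamma)$, and the conditional entropy of $\tilde\xi$ tends to $\mathsf h(\gamma)$.
\end{lemma}

\begin{proof}
The formula is Bayes' rule. Without the tilt and with references drawn from $\mu\otimes\nu$, Lemma~\ref{lem:syn} gives
\[
\hat\xi^2-1+e^{-\gamma}K^\circ(\mu,\nu)^{-2}\to0
\]
in probability. By the Cauchy--Schwarz inequality this survives both changes of measure. The quantity $K^\circ(\mu,\nu)$ does not involve the references, and under the tilt it converges in law to $e^{-\gamma/2}\cosh(\gamma+\sqrt\gamma Z)$. Thus $|\hat\xi|$ converges in law to $\tanh|\gamma+\sqrt\gamma Z|$, as for the Gaussian channel.
\end{proof}

\section{The limit of large width}
\label{app:width}

Fix $N$ and $\eta$, and pass to a subsequence along which $f_n$ converges locally uniformly to a function $F_N$. Call $(t,r)$ \emph{regular} if $t>0$ and $\partial_tF_N(t,r)$ exists. For each $r$, all but countably many $t>0$ are regular. At such a point, convexity gives $\partial_tf_n(t_n,r)\to\partial_tF_N(t,r)$ whenever $t_n\to t$. A superscript $S$ denotes conditioning on $(O,S)$ in place of $O$.

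\begin{lemma}\label{lem:width}
At a regular point the following hold in every layer as $n\to\infty$.

{\rm(i)} If $S$ is any discrete random variable with $H(S)=o(n)$, then $\sum_{u\in V_\ell}\E\|\mu_u^S-\mu_u\|_1=o(n)$.

{\rm(ii)} The empirical distribution of $(\mu_u)_{u\in V_\ell}$ concentrates around its mean.

{\rm(iii)} For $\ell\ge1$, every limit point $\pi_\ell$ of this mean is the output of a one-neuron experiment with parameter $r_\ell$ and total rate $t(c_\ell+c_{\ell+1})/w_\ell$.
\end{lemma}

The mean in (ii) is a population, by the symmetry of $P^*$. Applying (i) with $S$ equal to the states of finitely many neurons, and then (ii), gives the following \emph{decoupling}. Along a subsequence defining the $\pi_\ell$, the joint posterior of any fixed number of uniformly chosen neurons converges in law to a product of independent draws from the $\pi_\ell$.

\begin{proof}
\emph{Step 1: side information does not change $\kappa$.} Add a batch $G'$ of marked synapses, conditionally independent given $X$, that raises $t$ to $t+\delta$. We have
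\[
I(X;G'|O)\le H(S)+I(X;G'|O,S).
\]
Both informations are concave in $\delta$. Bound the left one below by $\delta$ times its derivative at $\delta$, and the right one above by $\delta$ times its derivative at zero. This gives
\[
\frac1{nN}\sum_{u,v,\tau}\lambda_{uv}p_\tau\E\bigl[\Lambda(\kappa^{\tau,S}_{uv})-\Lambda(\kappa^\tau_{uv})\bigr]\le\frac{H(S)}{\delta nN}+\partial_tf_n(t+\delta,r)-\partial_tf_n(t,r).
\]
The right side vanishes if $\delta\to0$ slowly. Since $\Lambda$ is strongly convex on the range of the kernels, $\E(\kappa^{\tau,S}_{uv}-\kappa^\tau_{uv})^2\to0$ on average over pairs, whenever $p_\tau>0$.

\emph{Step 2: {\rm(i)} implies {\rm(ii)} in the same layer.} Let $\phi(\mu)=\max_i\mu(g_i)$ for finitely many functions $g_i$ on $\X$. Differences of such $\phi$ are dense in the continuous functions of $\mu$, by the lattice form of the Stone--Weierstrass theorem. It suffices to show that the layer average $\bar\phi$ of $\phi(\mu_u)$ concentrates.

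Let $i_u$ be the maximizing index at $u$, computed after rounding $Y$ to $n^{-2}\mathbb Z\cap[-n,n]$. With probability tending to one, the rounding changes all posterior weights by factors $1+O(1/n)$. The layer average $U$ of $g_{i_u}(X_u)$ thus satisfies $\E[U|O]=\bar\phi-o(1)$ in $L^1$. If $\bar\phi$ does not concentrate, then for some $c>0$ the event $U\ge\E\bar\phi+2c$ has probability bounded below along a subsequence.

Apply Lemma~\ref{lem:blow} to this event, and let $S$ describe the changes in the rounded observations. This takes $O(n^{2/3}\ln^2n)$ bits. From $(O,S)$ we can compute the indices of the modified sample. Their expected payoff on the true $X$ is at least $\E\bar\phi+c$ for large $n$, because only $o(n)$ states differ. By (i), no indices based on $(O,S)$ have expected payoff above $\E\bar\phi+o(1)$. This is a contradiction.

\emph{Step 3: {\rm(i)} by induction on $\ell$.} The visible layer is trivial. Assume (i) and (ii) in layer $\ell-1$. If $\eta>0$, take $\tau=+$ and call all sets $A\subset\{1,\dots,M\}$ admissible. If $\eta=0$, take $\tau=\circ$ and call the even sets admissible. Apply (i) with side information $(S,X_v)$, for $v\in V_\ell$. It shows that $\kappa^{\tau,S}_{uv}-K^\tau(\mu_u,\mu_v^S)\to0$ in mean square on average over pairs, and the same holds without $S$. By Step 1,
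\begin{equation}\label{fourier}
K^\tau(\mu_u,\mu_v^S-\mu_v)=\sum_{A\ {\rm admissible}}\theta^{|A|}\mu_u(x^A)\,(\mu_v^S-\mu_v)(x^A)\to0
\end{equation}
in the same sense. By (ii) and sign invariance, the average over $u$ of $\mu_u(x^A)\mu_u(x^B)$ is asymptotically $\delta_{AB}\E\mu_u(x^A)^2$.

These diagonal entries are bounded below. To see this, sum $X_{u_0}^A$ over all paths descending from $u$ to a visible neuron $u_0$. If $\eta>0$, use only revealed synapses and multiply each term by the product of their signs to the power $|A|$. The sum is a function of $O$ with bounded second moment. By the expansion of the kernels, the mean of its product with $X_u^A$ is the product over the layers crossed of $\theta^{|A|}$ times the mean number of usable downward synapses. This has a positive limit, and the Cauchy--Schwarz inequality gives the lower bound.

It follows from \eqref{fourier} that $(\mu_v^S-\mu_v)(x^A)\to0$ in mean square on average over $v$, for every admissible $A$. This proves (i) if $\eta>0$. If $\eta=0$, it proves (i) for the unordered pair $\bar X_v=\{X_v,-X_v\}$. Given $O$ and all the pairs $\bar X$, the hidden states are independent, and the law of $X_v$ depends only on $Y_v$ and $\bar X_v$. Hence
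\[
\sum_vI(X_v;S|O,\bar X_v)\le\sum_vI(X_v;S|O,\bar X)\le H(S),
\]
and Pinsker's inequality completes (i).

\emph{Step 4: {\rm(iii)}.} Delete a hidden neuron $u$, with its synapses and $Y_u$. This changes $f_n$ by at most $C_N/n$, so (i), (ii) and decoupling hold for the remaining network. Denote its posterior by $\langle\cdot\rangle$ and its marginals by $\mu_v^-$. Given its observations and $X_u=x$, the marked synapses $(v_i,\tau_i)$ at $u$ have density
\[
\Bigl\langle\prod_iK^{\tau_i}(x,x_{v_i})\exp\Bigl(-t\sum_v\lambda_{uv}\bigl(K^\circ(x,x_v)-1\bigr)\Bigr)\Bigr\rangle
\]
with respect to the reference process. The exponent is bounded. It tends to zero in probability, because the $x_v$ are independent and uniform under $\E\langle\cdot\rangle$. Under the reference process, the $v_i$ are uniform within their layers and their number is Poisson. By decoupling, the density differs from $\prod_iK^{\tau_i}(x,\mu^-_{v_i})$ by $o(1)$ in $L^1$. Along a further subsequence the $\mu^-_{v_i}$ become independent draws from populations. This is a one-neuron experiment.
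\end{proof}

We collect what the next appendix needs. Normalize derivatives in $r$ by $\nabla_\ell=\frac{2N}{Mw_\ell}\partial_{r_\ell}$, and let $\one=(1,\dots,1)$.
\begin{itemize}
\item[(F1)] The $F_N$ are uniformly Lipschitz, convex in $t$, and convex and supermodular in $r$. They satisfy $0\le\nabla_\ell F_N\le1$ and $F_N(0,r)=\frac MN\sum_\ell w_\ell\Psi(r_\ell)$.
\item[(F2)] At a regular point the hidden $\pi_\ell$ are one-neuron outputs, and
\[
\partial_tF_N=\sum_{\ell,\tau}c_\ell p_\tau\E\Lambda(K^\tau_\ell(\mu,\nu)),
\]
with $\mu\sim\pi_\ell$ and $\nu\sim\pi_{\ell-1}$ independent.
\item[(F3)] The vector $(Q(\pi_\ell))_\ell$ is a normalized subgradient of $F_N(t,\cdot)$ at $r$. Also, $(Q+\Delta_\rho)(\pi_\ell)$ is at most the right derivative $\nabla_\ell F_N(t,r+\rho\one)$.
\item[(F4)] If $(t,0)$ and $(t,r)$ are regular, their populations along a common subsequence can be coupled so that $\mu^0=\E[\mu|\mu^0]$, where $\mu^0$ belongs to $(t,0)$.
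\end{itemize}
The first three follow from \eqref{deriv} and Lemma~\ref{lem:width}. The inequality in (F3) holds because an extra channel at one neuron is less informative than extra channels at all neurons. Property (F4) is the limit of the tower property.

\section{The limit of large connectivity}
\label{app:conn}

Put $[p,r]=\frac\alpha2\sum_\ell w_\ell p_\ell r_\ell$. In the limit $N\to\infty$, $\nabla$ becomes the gradient for this pairing. Let $f_0(r)=\alpha\sum_\ell w_\ell\Psi(r_\ell)$, with conjugate $f_0^*(p)=\alpha\sum_\ell w_\ell\Psi^*(p_\ell)$. The next lemma is a variant of the selection principle of Ref.~\cite{CMX}, with supermodularity in place of joint convexity in $(t,r)$.

\begin{lemma}\label{lem:hj}
Let $\mathcal H(p)$ be a sum of continuous, convex, nondecreasing functions, each of one coordinate of $p$ or of a product of two. Let $f$ be Lipschitz on $\mathbb R_+\times\mathbb R_+^L$, convex and supermodular in $r$, with $\nabla f\in[0,1]^L$. If $f(0,\cdot)=f_0$ and $\partial_tf=\mathcal H(\nabla f)$ almost everywhere, then
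\begin{equation}\label{hopf}
f(t,r)=\max_{p\in[0,1]^L}\bigl\{t\mathcal H(p)+[p,r]-f_0^*(p)\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Lower bound.} Let $\bar f(t,r)$ be the average of $f(t,\cdot)$ over $r+[0,\delta]^L$. Its gradient in $r$ is continuous in $(t,r)$. Every coordinate of $\nabla f$ is nondecreasing in every $r_k$. By Harris's inequality, the average of a product of two coordinates is at least the product of their averages. Jensen's inequality then gives
\[
\bar f(t,r)-\bar f(t',r)\ge\int_{t'}^t\mathcal H(\nabla\bar f(t'',r))\,dt''\qquad(t'<t).
\]
Fix $p\in[0,1)^L$ and let $g(t)=\min_{r\ge0}\{\bar f(t,r)-[p,r]\}$. The minimum is attained because $\Psi(y)\ge y/2-\ln2$, and $g$ is Lipschitz. At a minimizer, $\nabla\bar f\ge p$. Using the same $r$ at earlier times shows $g'(t)\ge\mathcal H(p)$ almost everywhere. Since $g(0)\ge-f_0^*(p)$, letting $\delta\to0$ proves the lower bound.

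\emph{Upper bound.} By rescaling $\mathcal H$ and continuity, it suffices to treat $t=1$ and a point $r$ with positive coordinates. Let $\tilde f_0(y)=f_0(y)+\delta|y|^2$ and, for $0\le t<1$,
\[
g(t)=\max_{y\ge0}\bigl\{f(t,tr+(1-t)y)-(1-t)\tilde f_0(y)\bigr\}.
\]
The maximizers are bounded, so $g$ is Lipschitz. Also $g(0)=0$ and $g(t)\ge f(t,tr)$.

Let $y$ be a maximizer at $t>0$. Every subgradient of $f(t,\cdot)$ at the interior point $tr+(1-t)y$ equals $p=\nabla\tilde f_0(y)$. For a coordinate with $y_\ell=0$, this uses $\nabla_\ell f\ge0=\nabla_\ell\tilde f_0(y)$. By convexity, $\nabla f$ tends to $p$ at nearby times and positions, and so $\partial_tf$ tends to $\mathcal H(p)$ outside a null set. Thus the Lipschitz function $f$ is differentiable at this point, with $\partial_tf=\mathcal H(p)$. Wherever $g$ is differentiable,
\[
g'(t)=\mathcal H(p)+[p,r-y]+\tilde f_0(y)=\mathcal H(p)+[p,r]-\tilde f_0^*(p).
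\]
By Dini's theorem, $\tilde f_0^*$ increases uniformly to $f_0^*$ on $[0,1]^L$ as $\delta\to0$. Integrating in $t$ proves the upper bound.
\end{proof}

\begin{proposition}\label{prop}
{\rm(a)} As $N\to\infty$, $F_N$ converges locally uniformly to \eqref{hopf} with $\mathcal H=\mathcal H_\eta$.

{\rm(b)} Let $\eta=0$, and let $\Phi_0$ have a unique maximizer $q$. There are $\rho_N\to0$ with the following property. If $|t_N-1|\le1/N$ and the points $(t_N,0)$ and $(t_N,\rho_N\one)$ are regular, then the populations $\pi_\ell$ at $(t_N,0)$ are pure up to sign with overlaps $q_\ell$.
\end{proposition}

\begin{proof}
(a) Let $f$ be a subsequential limit. Almost every $(t,r)$ is regular for all $N$ and is a point of differentiability of $f(t,\cdot)$. Take $\rho=N^{-1/4}$. By convexity and (F3), $Q(\pi_\ell)\to\nabla_\ell f(t,r)$ and $\Delta_\rho(\pi_\ell)\to0$. By Lemma~\ref{lem:neu} the hidden populations are pure. The visible one consists of point masses and is pure with overlap one. Lemma~\ref{lem:syn} and (F2) give $\partial_tF_N\to\mathcal H_\eta(\nabla f)$. Bounded convergence yields $\partial_tf=\mathcal H_\eta(\nabla f)$ almost everywhere, and Lemma~\ref{lem:hj} applies.

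(b) At positive $r$, the subgradients of \eqref{hopf} form the convex hull of its maximizers. These tend to $q$ as $(t,r)\to(1,0)$. Choose $\rho_N\ge N^{-1/4}$ tending to zero so slowly that all normalized subgradients of $F_N(t,\cdot)$ at $\rho_N\one$ and $2\rho_N\one$ tend to $q$, uniformly in $|t-1|\le1/N$. As in (a), the populations at $(t_N,\rho_N\one)$ are pure with overlaps $q_\ell$, and the $\ell$th expectation in (F2) tends to $\Psi(\gamma_\ell)$ there.

By (F4) and Jensen's inequality, each expectation in (F2) is at most as large at $(t_N,0)$. On the other hand, \eqref{hopf} has $t$-derivative $\mathcal H_0(q)$ at $(1,0)$, so convexity in $t$ gives $\partial_tF_N(t_N,0)\to\mathcal H_0(q)$. Hence each expectation has the same limit at the two points.

Fix $\ell$ and take $(\mu^0,\mu)$ from (F4). Let $\mu',\mu''$ be conditionally independent copies of $\mu$ given $\mu^0$. Samples $x,x',x''$ of $\mu,\mu',\mu''$ are then independent samples of $\mu^0$. Their normalized scalar products differ by $o(1)$ from those of the three means, because the covariances have norm $o(M)$. If $q_\ell=0$, this proves the claim.

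If $q_\ell>0$, some adjacent layer has positive overlap, since otherwise setting $q_\ell=0$ would increase $\Phi_0$. Draw $\nu$ independently from the pure population of that layer. By Jensen's inequality, $\E\Lambda(K^\circ(\mu^0,\nu))$ lies between the two expectations just compared. Pinsker's inequality gives
\[
\tfrac12\bigl(\E|K^\circ(\mu,\nu)-K^\circ(\mu^0,\nu)|\bigr)^2\le\E\Lambda(K^\circ(\mu,\nu))-\E\Lambda(K^\circ(\mu^0,\nu))\to0 .
\]
Hence $K^\circ(\mu,\nu)-K^\circ(\mu',\nu)\to0$ in probability. By Lemma~\ref{lem:syn}, the smaller of $|\theta(\hat\mu+\hat\mu')\cdot\hat\nu|$ and $|\theta(\hat\mu-\hat\mu')\cdot\hat\nu|$ tends to zero in probability. If both $|\hat\mu\pm\hat\mu'|^2/M$ were bounded below, both scalar products would be asymptotically nondegenerate Gaussians, by the proof of that lemma. Therefore $\min_\pm|\hat\mu\pm\hat\mu'|^2/M\to0$ in probability, and the same holds for $\mu''$. It follows that
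\[
\sgn(x\cdot x')\sgn(x''\cdot x')\,\frac{x\cdot x''}M\to q_\ell ,
\]
which is purity up to sign.
\end{proof}

\section{Derivation of the entropy and the errors}
\label{app:end}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By the chain rule for relative entropy, the entropy under $P^*$ is
\[
H^*(\xi|D)=nN\Bigl[\ln2\sum_\ell c_\ell+f_n^{\eta=0}(1,0)-f_n^{\eta=1}(1,0)\Bigr].
\]
Proposition~\ref{prop}(a) holds for every choice of subsequences, so \eqref{entropy} holds for $H^*$.

Let $W=-\ln P^*(\xi|D)$. By Lemma~\ref{lem:kl} and the chain rule, $|H(\xi|D)-\E_PW|\le C_N$. Inserting a synapse changes $W$ by at most $C_N$, and changing a visible $X_u$ changes it by at most $C_N(1+\deg u)$. The Efron--Stein inequality on the blocks of Lemma~\ref{lem:blow} gives $\Var_{P^*}W\le C_Nn$. Thus $(W-H^*(\xi|D))/n\to0$ in $P^*$-probability, and in $P$-probability by Lemma~\ref{lem:kl}. Since $0\le W\le C_N\sum_\ell|E_\ell|$, the convergence also holds in $L^1(P)$.
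\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Uniqueness outside a countable set is Theorem~\ref{thm:phase}(a). By Lemma~\ref{lem:kl} it suffices to work under $P^*$. If a claim fails for infinitely many $N$, choose for each such $N$ a subsequence of $n$ on which the failure probability is bounded below. We may then pass to further subsequences, on which the limits of Appendix~\ref{app:width} exist. Take $\eta=0$, $r=0$, and $t=t_N$ as in Proposition~\ref{prop}(b), on either side of one. We still write $D$ for the data at $t$.

\emph{An optimal student.} Draw $x'_u\sim\mu_u$ independently for all $u$. Put $\epsilon_u=\sgn(X_u\cdot x'_u)$ and $\tilde\xi_{uv}=\epsilon_u\epsilon_v\xi_{uv}$. Return the conditional means of $\epsilon_uX_u$ and $\tilde\xi_{uv}$ given $(D,x')$. The first is the mean of $\mu_u^{x'_u}$, so by Proposition~\ref{prop}(b) its expected error tends to $1-q_\ell$ as $n\to\infty$ and then $N\to\infty$.

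By the Mecke formula~\cite{LP}, averaging over $E_\ell$ amounts to inserting a synapse at a uniform pair $uv$ and tilting by $K^\circ(X_u,X_v)$. By decoupling, the limit $n\to\infty$ is the setting of Lemma~\ref{lem:read}, with reference density
\begin{equation}\label{refdens}
\frac{K^\circ(x',\nu)}{K^\circ(\mu,\nu)}\cdot\frac{K^\circ(\mu,y')}{K^\circ(\mu,\nu)} .
\end{equation}
Its norm is tight, because the numerators have bounded second moments and Lemma~\ref{lem:syn} controls the denominators. Hence the expected error on $E_\ell$ tends to $1-m_\ell$. Writing $\mathcal S(\cdot)$ for $1/(nN)$ times the expected sum over synapses of the conditional entropy of $\tilde\xi_{uv}$, we also get
\begin{equation}\label{marg}
\mathcal S(D,x')\to\sum_\ell c_\ell\,\mathsf h(\gamma_\ell).
\end{equation}
The second moments of the errors are computed in the same way, with two neurons or two inserted synapses. They factorize by decoupling, so the errors concentrate as $n\to\infty$ at fixed $N$.

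Now choose $t\le1$. A student obtains data at $t$ by discarding each synapse with probability $1-t\le1/N$, and returns zero on the discarded ones. This changes the errors by $O(1/N)$ and proves the upper bounds.

\emph{Lower bound for neurons.} Choose $t\ge1$. Suppose that a student beats one of the lower bounds with probability bounded away from zero. Run it on a thinned graph and fix all auxiliary randomness. This gives a deterministic student at $t$ whose error is below $1-q_\ell-\delta/2$ or $1-m_\ell-\delta/2$, respectively, in some gauge, on an event $A$ of probability bounded away from zero.

For neurons, let $\phi(\mu)$ be the minimum over $v\in[-1,1]^M$ of $\mu(\min_\pm|v\pm x|^2)/M$. It is continuous and unchanged by alignment. Since $\mu(|x\cdot v|)\le|\hat\mu||v|+(M\|C_\mu\|)^{1/2}$, we have
\[
\phi(\mu)\ge1-|\hat\mu|^2/M-2(\|C_\mu\|/M)^{1/2}.
\]
Applying this to the aligned measure gives $\int\phi\,d\pi_\ell\ge1-q_\ell-\delta/4$ for large $N$. By Lemma~\ref{lem:width}(i) and (ii), with $S$ the indicator of $A$, the expected error given $A$ in the best gauge is at least $\int\phi\,d\pi_\ell-o(1)$. This is a contradiction.

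\emph{Lower bound for synapses.} Apply Lemma~\ref{lem:blow} to $A$. Let $S$ record the changes in the data, the successful gauge of the modified sample, and the gauge $\epsilon$ defined above. Then $H(S)\le Cn$ for large $n$, with $C$ independent of $N$. From $(D,S)$ we can estimate $\tilde\xi$ on $E_\ell$ with expected error at most $1-m_\ell-\delta/2+o(1)$.

Let $B$ contain each synapse independently with probability $\eta$. Given $S$, the signs $\xi$ and $\tilde\xi$ determine each other. Also $x'$ is independent of $\xi$ given $D$. Subadditivity of entropy and the chain rule give
\[
\eta\,\mathcal S(D,x',S)\ge\frac{H^*(\xi_B|D,B)-H(S)}{nN}\ge\eta t\ln2\sum_\ell c_\ell-f_n^{\eta}(t,0)+f_n^{0}(t,0)-\frac CN .
\]
Let $n\to\infty$, then $N\to\infty$, and use Proposition~\ref{prop}(a). Since the maximizer is unique, the right derivative of $\max\Phi_\eta$ at zero is $\sum_\ell c_\ell[\ln2-\mathsf h(\gamma_\ell)]$. Letting $\eta\to0$ therefore gives
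\[
\liminf\mathcal S(D,x',S)\ge\sum_\ell c_\ell\,\mathsf h(\gamma_\ell).
\]
By \eqref{marg}, the information that $S$ adds about a typical $\tilde\xi_{uv}$ vanishes. By Pinsker's inequality, $S$ cannot lower the limiting error below $1-m_\ell$. This is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mp}]
We work under $P^*$, by Lemma~\ref{lem:kl}. As $n\to\infty$, neighborhoods of uniformly chosen neurons converge to independent Galton--Watson trees. A neuron of layer $\ell$ with state $x$ has Poisson numbers of neighbors below and above, with means $Nc_\ell/w_\ell$ and $Nc_{\ell+1}/w_\ell$. Their states have density $K^\circ(x,\cdot)$ with respect to the uniform law. The errors are averages of bounded local functions, so they converge in probability to their expectations on the tree. There, each message is the exact posterior given the part of the tree it has used. Its law, which is also the law of a belief, is the output of a one-neuron experiment with $r=0$ whose inputs are the laws of the previous messages.

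We show by induction that the messages of round $k$ are pure up to sign with overlaps $T^k(0)$. For $k=0$ this is clear. Suppose it holds with overlaps $q$, and replace the inputs of layer $\ell$ by their aligned versions. They become pure, and the output is unchanged. Multiply the rates by $t$, add a Gaussian channel $r$, and let $F_N(t,r)$ be $1/N$ times the relative entropy of the observations with respect to their reference law.

The information identities of Appendix~\ref{app:plant} give (F1)--(F4) for this experiment at every $t>0$. There is one hidden population, with $w=1$, and (F2) has one term for each of the fixed pure input populations. The proof of Proposition~\ref{prop} uses nothing else, so it applies with $t_N=1$ and
\[
\mathcal H(p)=\frac{c_\ell}{w_\ell}\Psi(\alpha\beta_\ell^2q_{\ell-1}p)+\frac{c_{\ell+1}}{w_\ell}\Psi(\alpha\beta_{\ell+1}^2q_{\ell+1}p).
\]
The unique maximizer of $\mathcal H(p)-\alpha\Psi^*(p)$ is $T_\ell(q)$, which completes the induction.

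In the gauge $\epsilon_u=\sgn(X_u\cdot x'_u)$, the neuron error follows at once. At a synapse, the two subtrees have the product law tilted by $K^\circ(\mu^k_{u\to v},\mu^k_{v\to u})$. The reference density is \eqref{refdens}, with the incoming message in each factor taken from round $k-1$, and its norm is tight for the same reason. Lemma~\ref{lem:read} gives the synapse error. The estimates are conditional means on the tree, so their mean squares tend to $q_\ell$ and $m_\ell$. If $q_\ell=0$, both errors therefore tend to one in every gauge. For the greedy version, omit the input from layer $\ell+1$ throughout.
\end{proof}

\end{document}
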